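# Feedback control against tips inflation: the optimal fluid bound and the exact gain threshold at the honest set point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferraro, Penzkofer, King and Shorten defend a DAG-based ledger against the Tips Inflation Attack by raising the number of approvals in proportion to the excess of tips over a set point. They prove that the resulting fluid model stays bounded. We strengthen this theorem in three ways. For a tip pool that starts at or below the set point, we find the best possible bound and extend it to time-varying attacks. When the set point is the honest equilibrium and the attack is constant, we prove that the fluid equilibrium is globally asymptotically stable up to and including the gain at which linear stability is lost. Finally, we show that the random Tangle, with Poisson arrivals and a constant delay, obeys the fluid bound against every adaptive choice of approvals, up to an error with a Gaussian-type tail.

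## I. Introduction

In a ledger built on a Directed Acyclic Graph (DAG), a block makes progress only when later blocks approve it. An adversary can exploit this by issuing blocks that approve nothing new, so that unapproved blocks, or *tips*, accumulate. The remedy proposed in [1] is a feedback law: honest nodes approve more tips when the pool is large. Theorem 2 of [1] shows that this law keeps the fluid model bounded.

A designer needs to know more. How large can the pool really become? For which gains does it settle down? Does the guarantee hold for the random ledger, with an adversary who observes it and reacts? This paper makes the following contributions.

- We replace the bound of [1] by the optimal one, for the same control laws and initial condition. It holds for all attacks that leave a proportion at least $p$ of the blocks honest (Theorem 1).
- For the law proposed in [1], whose set point is the honest equilibrium, we determine exactly which gains give global asymptotic stability under a constant attack. The gains that work for every $p>0$ are those not exceeding $5.52\ldots$ (Theorem 2).
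- We carry the bound of Theorem 1 over to the random Tangle, uniformly over adaptive adversaries and over horizons exponentially long in the arrival rate (Theorem 3).

The closest results concern a fixed number $k$ of approvals. King [2] proved a fluid limit on finite horizons, and global convergence, for $k=2$ without an attacker. Camargo et al. [3] studied the threshold $pk=1$ in the random model. Müller et al. [4] proved ergodicity with heterogeneous delays and honest nodes. Adapting $k$ was also proposed in [5].

The controlled equation has the form of the Mackey–Glass respiratory model, for which sufficient conditions for global attractivity are known [6]; see also [7]. Our feedback is neither monotone nor smooth, and we seek the exact threshold. The analogous question for Wright's equation [8] was settled with computer assistance [9]. Our proof can be checked by hand. It combines a frequency-domain inequality in the spirit of Popov [10] with two identities that cancel its cubic terms, much as in a normal form calculation.

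## II. Structure of the paper

Section III recalls the ledger and the attack, and Section IV sets up the fluid model. Section V proves the optimal bound and the gain threshold. Section VI treats the random Tangle, and Section VII lists open questions.

## III. The Tangle and the Tips Inflation Attack

Blocks are created at rate $\lambda$. A block and its approvals become visible after a delay $h$, which we take as the unit of time. A tip is a visible block with no visible approval. It is *free* if no block has selected it yet. We write $L(t)$ for the number of tips and $X(t)$ for the number of free tips.

A proportion $p\in(0,1]$ of the blocks is honest. An honest block selects, uniformly at random, an average of $k(L/\lambda)$ tips, where
$$k(l)=2+r\,(l-C)^+ .$$
Here $r>0$ is the gain and $C$ is the set point. We assume $C>1$, since the fluid pool is never smaller than $1$. The particular law proposed in [1] has $C=2$ and $r=m$. In the attack studied in [1], the remaining blocks select no tips.

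## IV. Model

Let $x$ and $l$ be the fluid versions of $X/\lambda$ and $L/\lambda$. Put
$$c=C-1,\qquad f(x)=\frac{p\,k(1+x)}{1+x}\quad(x>-1).$$
Under a constant attack, the model of [1] is
$$x'(t)=1-f(x(t-1))\,x(t),\qquad l(t)=1+x(t-1). \tag{1}$$

On $[0,\infty)$ the function $f$ is Lipschitz and lies between two positive constants. The function $xf(x)$ is strictly increasing there, so (1) has a unique equilibrium $x^*$. We put $l^*=1+x^*$. If $rC\le2$, then $f$ is nonincreasing. If $rC>2$, it decreases up to $c$ and increases strictly afterwards.

We call $x^*$ *globally asymptotically stable* (GAS) if it is Lyapunov stable and attracts all solutions with continuous nonnegative initial data. A *complete solution* is a bounded nonnegative solution of (1) on $\mathbb R$.

**Lemma 1.** *Every complete solution satisfies*
$$1/\sup_t f(x(t))\le x\le 1/\inf_t f(x(t)). \tag{2}$$
*If $x^*$ is the only complete solution, then it is GAS. This is the case if $rC\le2$ or $l^*\le C$.*

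*Proof.* The bounds (2) follow from variation of constants:
$$x(t)=\int_{-\infty}^t\exp\Big(-\int_s^t f(x(\tau-1))\,d\tau\Big)ds .$$

Solutions with uniformly bounded initial data are uniformly bounded and uniformly Lipschitz for $t\ge0$. If they did not converge to $x^*$ uniformly, the Arzelà–Ascoli theorem, applied to their translates, would give a second complete solution. Uniform convergence and continuous dependence on the data imply stability.

If $rC>2$ and $l^*\le C$, then (2) gives $x\le1/f(c)\le c$. So in both stated cases $f$ is nonincreasing on the range of $x$. By (2), $\sup x\le1/f(\sup x)$ and $\inf x\ge1/f(\inf x)$. Hence $x\equiv x^*$. ∎

To cover general attacks, call $(x,l)$ *admissible* if $x\ge0$ is locally absolutely continuous on $[-1,\infty)$, $l>0$, and
$$x'(t)\le1-f(l(t)-1)\,x(t)\ \ \text{for a.e. }t\ge-1,\qquad l(t)=1+x(t-1)\ \ \text{for }t\ge0. \tag{3}$$
This allows any honest proportion $p(t)\ge p$, and any approvals by the adversary. The solutions treated in [1] satisfy (3) with equality, since the equation for $l$ on $[0,1]$ is the equation for $x$ on $[-1,0]$. Theorem 2 of [1] states that, if $l\le C$ on $[-1,0]$, those solutions satisfy
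$$l(t)\le1+\max\Big\{C,\ \frac C{2p},\ \frac1{rp}\Big\}. \tag{4}$$

## V. Control algorithm

### A. The optimal bound on the tip pool

Estimating a delayed term through the speed of the solution is an idea that goes back to Wright [8]. We need a form of it in which nothing is lost.

Let $F:\mathbb R\to(0,\infty)$ be Lipschitz, nondecreasing and constant on $(-\infty,c]$, with $cF(c)<1$. Let $\xi$ solve
$$\xi'(t)=1-F(\xi(t-1))\,\xi(t)\quad(t>0),\qquad \xi(t)=c\quad(t\le0).$$
Let $(0,t_*)$ be the maximal initial interval on which $\xi'>0$. Then $t_*>1$ and $\xi\le1/F(c)$. Define the first peak $M=\xi(t_*)$, understood as a limit if $t_*=\infty$. In either case
$$F(\xi(t_*-1))\,M=1. \tag{5}$$

**Lemma 2.** *Let $z$ be right-continuous on $[0,T]$ and absolutely continuous between finitely many downward jumps. Suppose $z(0)\le c$, and set $z=c$ for $t<0$. If*
$$z'(t)\le1-F(z(t-1))\,z(t)\quad\text{for a.e. }t\text{ with }z(t)>c,$$
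*then $z\le M$ on $[0,T]$.*

*Proof.* Replace $z$ by $z-\varepsilon$ on $[0,T]$. The inequality then holds with an extra term $-\eta$ on the right, where $\eta=\varepsilon F(c)$. It suffices to show that this new $z$ stays below $M$.

Let $\Phi$ be the inverse of $\xi|_{[0,t_*)}$, extended by $0$ below $c$. For $c\le z<M$ put
$$v(z)=1-F(\xi(\Phi(z)-1))\,z .$$
This is the speed of $\xi$ at level $z$. Thus $v>0$, $\Phi'=1/v$, and $v(z)\to0$ as $z\uparrow M$.

Suppose that $t_1$ is the first time with $z(t_1-)=M$. For $0\le t<t_1$ let
$$e(t)=\big[F(\xi(\Phi(z(t))-1))-F(z(t-1))\big]^+ .$$
Where $z>c$ we have $z'\le v(z)+Me-\eta$.

Fix $t_2<t_1$. On $[0,t_2]$ the function $z$ stays away from $M$, so $(\Phi\circ z)'\le1+Ke$ a.e. for some constant $K$. The jumps of $\Phi\circ z$ are downward. Therefore
$$\Phi(z(t-1))\ge\Phi(z(t))-1-K\int_0^te .$$
Now $F=F\circ\xi\circ\Phi$ below $M$, and $F\circ\xi$ is Lipschitz and nondecreasing on $(-\infty,t_*)$. It follows that $e(t)\le K'\int_0^te$. By Gronwall's inequality, $e=0$ on $[0,t_2]$, and hence on $[0,t_1)$.

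Thus $z'\le v(z)-\eta<0$ just before $t_1$. So $z$ cannot approach $M$ from below, a contradiction. ∎

Define $L^*$ in two cases.

- (A) If $rC\le2$ or $l^*\le C$, let $L^*=\max\{C,l^*\}$.
- (B) Otherwise, let $L^*=1+M$, where $M$ is the first peak for $F(z)=f(\max\{z,c\})$.

The *step attack* is the trajectory with $l=C$ on $[-1,0]$ and equality in (3). It has $x\le l$ on $[-1,0]$ and is one of the solutions covered by (4). For $C=2$ it is an attack launched at full strength on a ledger at its honest equilibrium.

**Theorem 1.** *Let $r>0$, $C>1$ and $0<p\le1$. Every admissible trajectory with $l\le C$ on $[-1,0]$ satisfies*
$$l(t)\le L^*\qquad\text{for all }t\ge0 .$$
*The step attack has $\sup_{t\ge0}l(t)=L^*$, so the bound is optimal. In case (B),*
$$l^*\le L^*<\min\{\,l^*+1,\ 1+C/(2p)\,\}.$$

*Proof.* In case (A) we have
$$f(l-1)\ge f(L^*-1)\ge\frac1{L^*-1}\qquad\text{for }0<l\le L^*. \tag{6}$$
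Also $x(-1)\le c\le L^*-1$. If $l\le L^*$ on $[-1,n]$, then (3) gives $x\le L^*-1$ there, and so $l\le L^*$ on $[-1,n+1]$. The bound follows by induction. The step attack has $l(0)=C$, and $l(t)\to l^*$ by Lemma 1.

In case (B) we have $f\ge F\ge F(c)$, so Lemma 2 applies to $z(t)=x(t-1)$. For the step attack, $z=\xi$ on $[0,t_*)$. This proves the bound and its optimality.

By (5), $MF(M)\ge1$, so $M\ge x^*$. Then $F(\xi(t_*-1))\le1/x^*=F(x^*)$, so $\xi(t_*-1)\le x^*$. As $\xi'<1$, we get $M<x^*+1$. Finally, $\xi(t_*-1)>c$ and (5) give $M<1/F(c)=C/(2p)$. ∎

The improvement over (4) can be arbitrarily large. Take $C=2$ and $r=4/p$. Then $4(l^*-2)\le pk(l^*)=l^*/x^*\le2$, so $L^*<3.5$ for every $p$. The bound (4) is at least $1+1/p$.

### B. The exact stability threshold of the proposed control law

Now let $C=2$ and $r=m$. Lemma 1 settles the cases $m\le1$ and $p=1$, so assume $m>1$ and $p<1$. Then $x^*>1$. Put
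$$\sigma=\frac{x-1}{x+1},\qquad a=\frac1{x^*},\qquad s=\frac{1-a}{1+a},\qquad\Lambda=\frac{p(m-1)}2 .$$
Then $f=p+2\Lambda\sigma$ for $x\ge1$, and $f=p+p|\sigma|$ for $0\le x\le1$. Hence
$$a=p+2\Lambda s,\qquad b:=x^*f'(x^*)=\Lambda(1-s^2). \tag{7}$$

The linearisation of (1) is $\zeta'(t)=-a\zeta(t)-b\zeta(t-1)$. Define $b_H(a)$ by
$$a=-\omega\cot\omega,\qquad b_H(a)=\frac\omega{\sin\omega},\qquad\frac\pi2<\omega<\pi. \tag{8}$$
Both expressions increase with $\omega$. For $a,b>0$, all characteristic roots have negative real part if $b<b_H(a)$, and some root has positive real part if $b>b_H(a)$ [11]. In the latter case $x^*$ is unstable for (1) [12].

Fix $p$. As $m$ increases from $1$ to $\infty$, $a$ increases from $p$ to $1$, and $b/a=2(a-p)/(1-a^2)$ increases from $0$ to $\infty$. Meanwhile $b_H(a)/a=1/|\cos\omega|$ decreases. So $b\le b_H(a)$ exactly when $m\le m_H(p)$, where
$$m_H(p)=1+\frac{b_H(a_p)(1+a_p)^2}{2p\,a_p},\qquad p=a_p-\frac{b_H(a_p)(1-a_p^2)}{2a_p}. \tag{9}$$
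The second equation determines $a_p\in(p,1)$ uniquely.

**Theorem 2.** *Let $C=2$, $r=m>0$ and $0<p<1$. The equilibrium of (1) is GAS if $m\le m_H(p)$, and unstable if $m>m_H(p)$. Moreover,*
$$4<p\,(m_H(p)-1)<4.72 .$$
*The equilibrium is GAS for every $p\in(0,1]$ if and only if $m\le1+2b_H(1)=5.52\ldots$*

*Proof.* Instability was shown above. Let $x$ be a complete solution. By Lemma 1, we must prove that $x\equiv x^*$ when $1<m\le m_H(p)$.

*Step 1: an energy inequality.* Let $\alpha>0$ and $0<\beta\le b_H(\alpha)$. Define the following functions of $x$, to be evaluated along the solution:
$$y=f(x)-a,\qquad Y=\frac y\beta,\qquad\varphi=a-\frac1x,\qquad\rho=x\frac{dY}{dx}.$$
Write $V=x'/x$ and $Y_\pm(t)=Y(t\pm1)$. Then
$$V+\varphi+\beta Y_-=0,\qquad Y'=\rho V\ \text{ a.e.} \tag{10}$$
The corner of $f$ is harmless, because $x'=0$ a.e. on $\{x=1\}$.

Let $d(T)=\max_{|t-T|\le3}|x(t)-x^*|$. Write $G_1\preceq G_2$ if, for some constant $K$,
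$$\int_{T_1}^{T_2}(G_1-G_2)\,dt\le K\,(d(T_1)+d(T_2))\quad\text{whenever }T_2\ge T_1+2 .$$
Write $G_1\simeq G_2$ if this holds in both directions. Under $\simeq$ we may shift products of the above signals by one time unit, and integrate by parts. Also $G(x)V\simeq0$ for every bounded measurable $G$, since this is the derivative of a Lipschitz function of $x$.

We shall finish by the following principle.

> (∗) If $Q(x)\preceq0$, where $Q$ is continuous on the closure of the range of $x$ and positive there except at $x^*$, then $x\equiv x^*$.

Indeed, $Q(x(t))$ is then integrable and uniformly continuous, so $x(t)\to x^*$ as $t\to\pm\infty$. Thus $d(T)\to0$, and $\int_{\mathbb R}Q(x)\,dt\le0$.

The function $u\mapsto\cos\sqrt u$ is convex on $[0,\pi^2]$. Its tangent at an interior point is decreasing and is at most $-1$ at $\pi^2$. So the tangent lies below the function on all of $[0,\infty)$. Take the tangent at $u=\omega^2$, where $\omega$ corresponds to $\alpha$ in (8). This shows that
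$$H_\beta(\varpi):=\varpi^2+\alpha^2+2\alpha-\beta^2+2\beta\cos\varpi$$
is nonnegative on $\mathbb R$ when $\beta=b_H=b_H(\alpha)$. For all $0<\beta\le b_H$ it follows that
$$H_\beta\ge H_\beta-\frac\beta{b_H}H_{b_H}\ge\delta:=\beta(b_H-\beta).$$

Apply Plancherel's theorem to $Y$, cut off linearly on $[T_1-1,T_1]$ and $[T_2,T_2+1]$. We obtain
$$\delta Y^2\preceq Y'^2+(\alpha^2+2\alpha-\beta^2)Y^2+2\beta YY_- .$$
By (10), $\beta YY_-\simeq-Y\varphi$ and $\beta^2Y^2\simeq\beta^2Y_-^2\simeq V^2+\varphi^2$. Therefore
$$(1-\rho^2)V^2+(\varphi-\alpha Y)\big(\varphi+(2+\alpha)Y\big)+\delta Y^2\preceq0. \tag{11}$$

*Step 2: the case $\Lambda\le1.8$.* Choose $\alpha$ and $\beta=b_H(\alpha)$ by taking $\omega=1.77$ in (8). Then $\beta>1.8$ and $\alpha<0.36$. Since $|xf'(x)|\le\max\{\Lambda,p/2\}$, we have $|\rho|\le1$.

For $x\ge1$,
$$0<y/\varphi=\Lambda(1+\sigma)(1+s)<2\Lambda+2\Lambda s<4.6 .$$
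For $x<1$ we have $y=p|\sigma|-2\Lambda s$ and $-\varphi\ge\max\{1-a,2|\sigma|\}$. So there $y/\varphi$ lies between $-1/2$ and its value at $x=1$.

Since $\alpha/\beta<0.2$ and $(2+\alpha)/\beta<1.32$, the middle term of (11) is at least a positive constant times $\varphi^2$. By (∗), $x\equiv x^*$. This step did not use $m\le m_H(p)$.

*Step 3: preliminary bounds for $\Lambda\ge1.8$.* From now on $\Lambda\ge1.8$ and $b\le b_H=b_H(a)$. We take $\alpha=a$ and $\beta=b$.

By (7), $3.6s<a=(1-s)/(1+s)$. Hence $s<0.19$ and $0.68<a<1$. The frequency in (8) therefore lies between $\arccos(-1/3)$ and $2.03$, where $-\omega\cot\omega$ equals $0.675\ldots$ and $1.003\ldots$ respectively. With $\gamma=a/(a+b_H)$, this gives
$$2<b_H<2.27,\qquad0.25<\gamma<0.308,\qquad b>1.7,\qquad2\Lambda<4.72. \tag{12}$$

We claim that
$$u:=x/x^*-1\le a-p\le\min\{a,\ 4.72s\}. \tag{13}$$
Since $f\ge p$, we have $u'\le a-p$ wherever $u\ge0$. So $u(t)>a-p$ implies $x(t-1)>x^*$, and then $x'(t)<-(a-p)$. Followed backwards in time from such a point, $x$ would be unbounded. This proves (13).

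Put $\theta=(1+s)/2$ and $\tau=(1-s)/2=a/(1+a)$. For $x\ge1$, direct substitution gives
$$Y=\frac u{1+\theta u},\qquad\varphi=aY\psi,\qquad\rho=\frac{1-\sigma^2}{1-s^2}=1-gY, \tag{14}$$
where
$$\psi=\frac1{1+\tau Y}=1-\frac{\tau u}{1+u}\le1+s,\qquad g=\frac{\sigma+s}2=s+\theta\tau Y .$$
The least value of $Y$ is $-2s/(1-s^2)\ge-2.08s$, taken at $x=1$. For $x\ge1$, (13) gives $Y\le2/3$.

Next we claim that, on the closure of the range of the solution,
$$x<1\quad\Longrightarrow\quad Y\le0\ \text{ and }\ -0.28\le\rho\le0. \tag{15}$$
Suppose that $x_0=\inf x<1$. On $[x_0,1]$ we have $f\le2/(1+x_0)<1/x_0$. Hence (2), (13) and (14) give $1/x_0\le a+b(a-p)$. Also $(b-2)(a-p)<1.3s<1-a$. So for $x_0\le x<1$,
$$2|\sigma|\le1/x-1\le b(a-p)-(1-a)\le2(a-p).$$
Thus $y=p|\sigma|-(a-p)\le0$. Finally, $p<a\le1-s^2$ gives $0\le-\rho\le p/(2b)\le1/(2\Lambda)<0.28$.

*Step 4: cancelling the cubic terms.* Put $n=aY-\varphi$. The middle term of (11) is now $n^2-2(1+a)Yn$. At the threshold $\delta=0$, and the leading terms of (11) are $2sYV^2-2a^2Y^3$, which have no sign. To remove them, introduce the residual of the linear equation and its time reversal:
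$$R=Y'+aY+bY_-,\qquad\widetilde R=-Y'+aY+bY_+ .$$
By (10), $R=n+(\rho-1)V$. Expanding the squares and shifting gives $R^2-\widetilde R^2\simeq2b(YY_-)'\simeq0$. Hence
$$\widetilde R^2\simeq R^2\simeq n^2+(1-\rho)^2V^2. \tag{16}$$

We also have
$$bY^2\widetilde R\simeq abY^3+YV^2+Y\varphi^2, \tag{17}$$
$$(aY^2-2YY')\widetilde R-bY_-^2R\simeq2\rho^2YV^2-(b^2-a^2)Y^3. \tag{18}$$
For (17), use $b^2Y^2Y_+\simeq b^2Y_-^2Y=Y(V+\varphi)^2$. For (18), a shift and an integration by parts give
$$(aY^2-2YY')\widetilde R\simeq a^2Y^3+2YY'^2+bY_-^2(aY+Y'),$$
while $bY_-^2R\simeq bY_-^2(aY+Y')+b^2Y^3$.

Choose the multipliers
$$\mu=2\gamma(\gamma+s),\qquad\nu=2\mu-2s=4\gamma^2-2s(1-2\gamma).$$
Since $b_H>2$, we have $\gamma\le(1-s)/(3+s)$, and so $\mu\le2(1+s)/(3+s)^2$. Together with (12), this gives
$$\tfrac18\le\mu\le\tfrac14,\qquad0<\nu\le\min\{0.38-0.76s,\ 0.5-2s\}. \tag{19}$$

Consider $\nu$ times (17) minus $\mu$ times (18), and put $\Gamma=(\nu b-\mu a)^2+\mu^2b^2$. By $AB\le A^2+B^2/4$ and (16), the left side of this combination satisfies
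$$\big((\nu b-\mu a)Y^2+2\mu YY'\big)\widetilde R+\mu bY_-^2R\ \preceq\ \tfrac12n^2+\tfrac12(1-\rho)^2V^2+\Gamma Y^4+4\mu^2\rho^2Y^2V^2 .$$
Its right side equals
$$(\nu-2\mu\rho^2)YV^2+\nu Y(\varphi^2-a^2Y^2)+E(b)Y^3,$$
where $E(b)=\nu a(a+b)+\mu(b^2-a^2)$. Our choice of multipliers gives $E(b_H)=2a^2$. By (12) and (19),
$$0\le2a^2-E(b)=(b_H-b)\big(\nu a+\mu(b+b_H)\big)\le1.52\,(b_H-b)\le\delta .$$
As $|Y|\le1$, we get $\delta Y^2+E(b)Y^3\ge2a^2Y^3$. Adding these relations to (11) yields
$$P(x)V^2+Q(x)\preceq0, \tag{20}$$
where
$$P=(1-\rho^2)(1+2\mu Y)-2sY-\tfrac12(1-\rho)^2-4\mu^2\rho^2Y^2,$$
$$Q=\tfrac12n^2-2(1+a)Yn+2a^2Y^3+\nu Y(\varphi^2-a^2Y^2)-\Gamma Y^4 .$$

*Step 5: $P\ge0$.* For $x\ge1$, (14) gives
$$P=Y^2\big[\,2\theta\tau+4\mu g-g^2(\tfrac32+2\mu Y)-4\mu^2\rho^2\,\big].$$
Here $2\theta\tau\ge0.48$, $0\le g\le0.36$ and $0<\rho\le1.04$. So the bracket is at least $0.48+0.5g-1.84g^2-0.28>0.1$.

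For $x<1$, (15) gives $1-\rho^2-\frac12(1-\rho)^2\ge0.1$. Since $-2.08s\le Y\le0$, we also have $-2sY\ge0.96Y^2$. Hence $P\ge0.1-0.5|Y|+0.94Y^2>0$.

*Step 6: $Q>0$ except at $x^*$.* For $x\ge1$, (14) gives $n=a\tau Y^2\psi$ and
$$Q=a^2\tau Y^4\Big[D(\psi)-\frac\Gamma{a^2\tau}\Big],\qquad D(\psi)=2\psi+\tfrac12\tau\psi^2-\nu\psi(1+\psi).$$
By (19), $D$ is increasing on $[0,1.2]$.

With $a,\mu,\nu$ fixed, $\Gamma$ increases with $b$ for $b\ge a/2$. Evaluating it at $b_H=a(1-\gamma)/\gamma$ gives $\Gamma\le4a^2(J_1^2+J_2^2)$, where
$$J_1=2\gamma-3\gamma^2-s(\gamma^{-1}-3+3\gamma),\qquad J_2=(\gamma+s)(1-\gamma).$$
By (12), $-0.02\le J_1\le0.332-1.17s$ and $0<J_2\le0.214+0.7s$. Consequently
$$\frac\Gamma{a^2\tau}\le\kappa(s):=\frac{1.25-3.8s+15s^2}{1-s}.$$
The function $\kappa$ is convex, so its maximum on an interval is at an endpoint.

We split the range of $s$ into three parts. In the first row below, $\psi$ is bounded using $u\le4.72s$. In the other two we use $u\le a$, which gives $\psi\ge1-\tau^2$.

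| $s$ | $\psi\ge$ | $\tau\ge$ | $\nu\le$ | $D(\psi)\ge$ | $\kappa\le$ |
|---|---|---|---|---|---|
| $(0,0.05]$ | 0.90 | 0.475 | 0.380 | 1.34 | 1.25 |
| $[0.05,0.12]$ | 0.77 | 0.440 | 0.342 | 1.20 | 1.16 |
| $[0.12,0.19]$ | 0.80 | 0.405 | 0.260 | 1.35 | 1.33 |

Thus $Q>0$ for every $x\ge1$ that satisfies (13), other than $x^*$.

For $x<1$, write
$$Q=(\tfrac12+\nu Y)\,n^2-2Y(1+a+a\nu Y)\,n+2a^2Y^3-\Gamma Y^4 .$$
For fixed $Y\in[-0.4,0]$, this is strictly increasing in $n\ge0$. By (15), the same value of $Y$ is taken at some $\hat x\in[1,x^*]$. Since $\varphi$ is strictly increasing, $n(x)>n(\hat x)\ge0$. Hence $Q(x)>Q(\hat x)\ge0$.

Now (20) and (∗) give $x\equiv x^*$.

*Step 7: the size of the threshold.* Step 2 gives stability whenever $\Lambda\le1.8$, so $\Lambda\ge1.8$ at $m=m_H(p)$. There $b=b_H>2$, and (7) and (12) give $4<2\Lambda<4.72$.

Since $p<a_p<1$ and $b_H(a)/a$ decreases, (9) gives
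$$m_H(p)-1>\frac{b_H(a_p)}{a_p}\cdot\frac{(1+a_p)^2}{2a_p}\ge2b_H(1).$$
As $p\to1$ we have $a_p\to1$, so $m_H(p)\to1+2b_H(1)$. This proves the last assertion. ∎

The simulations in [1] use $p=0.4$, for which the critical gain lies between $11$ and $12.8$. The gain $m=4$ used there gives global convergence under every constant attack with $p>0$.

## VI. Implementation on the random Tangle

We now drop the fluid approximation. The ledger starts from a single genesis tip. Blocks are created at the jumps of a Poisson process $N$ of rate $\lambda$, with $N(t)=0$ for $t\le0$. Each block is honest with probability $p$, independently of the past.

An honest block rounds $k(L(t-)/\lambda)$ at random, without bias, to an adjacent integer $\hat k$. It then selects $\hat k$ tips independently and uniformly. Every other block approves an arbitrary set of visible blocks, which the adversary may choose using the whole past.

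If block $j$ is created at time $T_j$ and selects $U_j$ free tips, then
$$X(t)=1+N(t-1)-\sum_{T_j\le t}U_j,\qquad L(t)=X(t-1)+N(t-1)-N(t-2). \tag{21}$$

**Theorem 3.** *For $r>0$, $C>1$ and $0<p\le1$ there is a constant $K=K(p,r,C)$ such that, for every such adversary and all $\lambda>0$, $T\ge0$ and $0<\varepsilon\le1$,*
$$\mathbb P\Big(\sup_{0\le t\le T}L(t)>\lambda(L^*+\varepsilon)\Big)\le K(1+T)\,e^{-\lambda\varepsilon^2/K}.$$

*Proof.* Write $x=X/\lambda$ and $l=L/\lambda$. In case (B), keep $F$ and $M$ as in Theorem 1. In case (A), let $F$ be the constant $1/M$, with $M=(L^*-1)(1+\varepsilon/L^*)$. Its first peak is $M$. In both cases, using (6) and the monotonicity of $k$ in case (A),
$$f(l-1)\ge F(l-1)\ \text{ for }0<l\le L^*+\varepsilon,\qquad1+M\le L^*+\varepsilon-\varepsilon/L^*. \tag{22}$$

Put
$$f_0=F(c),\qquad\Delta=\frac\varepsilon{5L^*},\qquad\delta=(1-e^{-f_0})\Delta,\qquad\bar k=k(L^*+1)+1 .$$
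Note that $f_0\ge\min\{2p/C,1/L^*\}$. By enlarging $K$ we may assume that $T\ge2$ and that $\lambda\varepsilon^2$ is large. In particular, $1/\lambda\le\min\{c,\Delta\}$ and $\bar k^2/(2\lambda c)\le\delta$.

Let $S$ be the first time at which $l>L^*+\varepsilon$. For $t\ge1$ let $W_1(t)=N(t-1)/\lambda-(t-1)$. Let $\lambda W_2(t)$ be the number of free tips selected by honest blocks in $(1,t\wedge S]$, minus its compensator. Each $W_i$ is a martingale in a suitable filtration. Its jumps are at most $\bar k/\lambda$, and its predictable variation grows at rate at most $\bar k^2/\lambda$.

A martingale started at $0$, with jumps bounded by $J$ and predictable variation at most $v$, leaves $(-y,y)$ with probability at most $2\exp(-y^2/(2(v+Jy)))$ [13]. Let $\mathcal E$ be the event that both $W_i$ oscillate by at most $\delta/2$ on every subinterval of $[1,T]$ of length at most $1$. Applying the inequality on the intervals $[j,j+2]$ with $y=\delta/4$ gives
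$$\mathbb P(\mathcal E^c)\le4(1+T)\,e^{-\lambda\delta^2/(72\bar k^2)} .$$
It remains to show that $S>T$ on $\mathcal E$.

On $\mathcal E$, (21) gives $l\le1+2\Delta$ on $[0,2]$, so $S>2$. It also gives
$$|l(t)-1-x(t-1)|\le\Delta\qquad(2\le t\le T). \tag{23}$$
Let
$$Z(t)=\int_1^te^{-f_0(t-t')}\,d(W_1-W_2)(t').$$
Integrating by parts on successive unit intervals gives $|Z|\le\delta/(1-e^{-f_0})=\Delta$.

On $[1,S\wedge T]$ put $z=x-Z-2\Delta$, and set $z=c$ for $t<1$. Then $z(1)\le c$. The only jumps of $z$ after time $1$ are downward ones, caused by the adversary. Between them,
$$z'=1-pX\,\mathbb E_{\hat k}\big[1-(1-1/L)^{\hat k}\big]+f_0Z\ \le\ 1-f(l-1)\,x+\frac{\bar k^2}{2L}+f_0Z .$$

Where $z>c$, we have $L\ge X>\lambda c$, so $\bar k^2/(2L)\le\delta$. By (22) and (23), $f(l(t)-1)\ge F(z(t-1))\ge f_0$ for $t<S\wedge T$. Since $x=z+(Z+2\Delta)$ and $Z+2\Delta\ge0$, it follows that
$$z'\le1-F(z(t-1))\,z-2f_0\Delta+\delta\le1-F(z(t-1))\,z .$$
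Lemma 2 gives $x\le M+3\Delta$ on $[1,S\wedge T]$. If $S\le T$, then (22) and (23) give $l(S)\le1+M+4\Delta<L^*+\varepsilon$, a contradiction. ∎

In particular, for fixed $\varepsilon$ and any horizon $T\le e^{\lambda\varepsilon^2/(2K)}$, a buffer of $\lambda(L^*+\varepsilon)$ tips overflows with probability exponentially small in $\lambda$. This holds even at gains for which the fluid equilibrium is unstable.

## VII. Conclusions and Future Lines of Research

For a fluid pool that starts at or below the set point, no attack produces more tips than the step attack. The same level bounds the random Tangle with high probability. At the honest set point and under a constant attack, global stability persists exactly until linear stability is lost.

Three questions remain open here. For $C\ne2$ we have proved global stability only in the cases of Lemma 1. Above $m_H(p)$ we have not described the long-term motion. Finally, all the results assume one constant delay, and it would be useful to extend them to nodes with different local views, as in [4].
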